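# How Many Samples Does LIME Need for Images?

Claude

*Autonomous unpublished manuscript*

## Abstract

LIME explains a prediction on an image by fitting a weighted linear model to random perturbations of $d$ superpixels. Garreau and Mardaoui proved that, for a bounded model and a bandwidth $\nu$, order $\epsilon^{-2}d^7e^{4/\nu^2}\log(8d/\eta)$ perturbations bring the explanation within $\epsilon$ of its limit with probability $1-\eta$. We reduce this to order $\epsilon^{-2}d\,e^{0.13/\nu^2}\log(2/\eta)$, under the same assumptions and in the same norm. At any fixed bandwidth, this dependence on $d$, $\epsilon$ and $\eta$ is optimal among all adaptive algorithms. We then determine the true cost of a small bandwidth for the superpixel coefficients. It is a constant factor down to $\nu\asymp d^{-1/4}$. From there to $\nu\asymp d^{-1/2}$ it is exponential in $1/(d\nu^4)$, and we find the leading term of the exponent.

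## 1. Introduction

An explanation is hard to trust if it changes with the random seed. This is a practical concern for LIME (Ribeiro et al., 2016), which is a Monte Carlo method. Given a model $f$ and an image $\xi$, it

1. cuts $\xi$ into $d$ superpixels;
2. produces $n$ copies of $\xi$, each with a random set of superpixels masked;
3. evaluates $f$ on the copies;
4. regresses these values on the masks, favoring copies close to $\xi$ through a kernel of bandwidth $\nu$.

Garreau and Mardaoui (2021, Theorem 1) showed that the resulting vector $\hat\beta_n$ has an explicit limit $\beta^f$. For $|f|\le M$, they guarantee $\mathbb P(\|\hat\beta_n-\beta^f\|\ge\epsilon)\le\eta$ when

$$n\ge\max\Big(2^{15}d^4e^{2/\nu^2},\ 2^{21}\max(M,M^2)\,\epsilon^{-2}d^7e^{4/\nu^2}\Big)\log\frac{8d}{\eta}.\tag{1}$$

At the default $\nu=1/4$, the factor $e^{4/\nu^2}$ alone is $e^{64}$. How many samples are really needed? Could a cleverer algorithm use fewer?

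**Contributions.**

- We prove that a sample size **linear in $d$** suffices for the whole vector $\hat\beta_n$, intercept included. At the default bandwidth, $e^{64}$ is replaced by a number smaller than $8$.
- We give **matching upper and lower bounds in the bandwidth** for the superpixel coefficients. They show transitions at $\nu\asymp d^{-1/4}$ and $\nu\asymp d^{-1/2}$.
- We prove that at a fixed bandwidth **LIME is minimax optimal** for computing its own limit, even against algorithms that choose their queries adaptively.

**Related work.** The bound (1) follows analyses of LIME for tabular data (Garreau and von Luxburg, 2020) and text (Mardaoui and Garreau, 2021). We know of no later improvement for the same estimator, and of no lower bound. Tan et al. (2023) consider a Euclidean kernel. Their sufficient sample size for LIME is exponential in $d$, and they propose sampling from the weighted law instead. Chugh et al. (2026) obtain a bound proportional to $d+\log(1/\eta)$ for an active variant, assuming a linear model with Gaussian noise and a lower bound on the Gram matrix. We make neither assumption.

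When $\nu=\infty$, the superpixel coefficients are Banzhaf values. For bounded models, the regression estimator of Liu et al. (2024) computes them with $O(d\log(d/\eta)+d/(\eta\epsilon^2))$ queries, and the averaging estimators of Li et al. (2026) with $O(d\epsilon^{-2}\log(1/\eta))$. We find that the optimal order is $(d+\log(1/\eta))\epsilon^{-2}$.

Several of our ideas come from elsewhere. Once the Gram matrix is controlled, the first inequality of Theorem 1 is a standard random design argument (Hsu et al., 2014). For the intercept, that argument requires order $d^2$ samples. Chang et al. (2023, Remark 2) observed that the bias of a misspecified least squares contrast shrinks when leverages concentrate, and they prove normal approximations for $d=o(n^{2/3})$. We use this cancellation in a leave-one-out identity, which allows weights and $n\asymp d$. The fixed-accuracy exponent in Theorem 2 is the one suggested by the Kullback–Leibler rule for importance sampling (Chatterjee and Diaconis, 2018), whose truncation method we borrow. Similar changes of regime occur for sums of random exponentials (Ben Arous et al., 2005). Theorem 3 uses classical testing bounds (Tsybakov, 2009); see Chen and Price (2019) for a related lower bound in active regression.

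**Organization of the paper.** Section 2 fixes the notation and Section 3 states and discusses the results. All proofs are in the supplementary material.

## 2. LIME for Images

Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1. Sampling

A mask $z=(z(1),\dots,z(d))$ is uniform on $\{0,1\}^d$. The associated image $x$ agrees with $\xi$ on superpixel $j$ if $z(j)=1$, and with a fixed replacement image otherwise. LIME draws independent masks $z_1,\dots,z_n$ and observes $y_i=g(z_i)$, where $g(z):=f(x)$.

If $\xi$ differs from its replacement on every superpixel, then every function $g$ comes from some model $f$, which can be taken to vanish outside the $2^d$ masked images. We therefore state lower bounds in terms of $g$.

### 2.2. Weights

A mask that hides a fraction $t$ of the superpixels has the cosine kernel weight

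$$\pi=\psi(t):=\exp\Big(-\frac{(1-\sqrt{1-t})^2}{2\nu^2}\Big).$$

Our results involve two numbers,

$$\kappa:=\frac{3-2\sqrt2}{4}<0.043\qquad\text{and}\qquad\theta:=\frac{\sqrt2-1}{4\nu^2\sqrt d}.$$

A typical weight is $\psi(1/2)=e^{-\kappa/\nu^2}$, and $\theta$ is the standard deviation of the linearization of $\log\pi$ at $t=1/2$.

### 2.3. Surrogate Model

The explanation and its limit are

$$\hat\beta_n\in\operatorname*{arg\,min}_{\beta\in\mathbb R^{d+1}}\sum_{i=1}^n\pi_i(y_i-\beta_0-\beta_{1:d}^\top z_i)^2,\qquad\beta^f=\operatorname*{arg\,min}_{\beta\in\mathbb R^{d+1}}\mathbb E\big[\pi(g(z)-\beta_0-\beta_{1:d}^\top z)^2\big].$$

These are the vectors in (1). Ties are broken by minimal norm. We call $\beta_0$ the intercept and $\beta_{1:d}$ the superpixel coefficients.

## 3. Main Results

### 3.1. Concentration of $\hat\beta_n$

**Theorem 1 (Concentration of $\hat\beta_n$).** *Let $|f|\le M$, $\nu>0$, $\eta\in(0,1)$, $L:=\log(2/\eta)$ and $n\ge C(d+L)$. Set*

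$$W:=\exp\min\Big\{\kappa/\nu^2,\ 4\theta^2+\theta\sqrt{2\log(2n/\eta)}\Big\}.$$

*With probability at least $1-\eta$,*

$$\|(\hat\beta_n-\beta^f)_{1:d}\|\le CMW^{3/2}\sqrt{\frac{d+L}{n}},\qquad|(\hat\beta_n-\beta^f)_0|\le CMW^{3/2}\Big(\sqrt{\frac{dL}{n}}+\frac{Wd}{\nu^2n}\Big).$$

*In particular, for every $\epsilon>0$, we have $\mathbb P(\|\hat\beta_n-\beta^f\|\ge\epsilon)\le\eta$ as soon as*

$$n\ge C\max(1,M^2\epsilon^{-2})\;d\;e^{3\kappa/\nu^2}\log\frac2\eta.\tag{2}$$

Up to the absolute constant, which we have not optimized, (2) improves on (1) for all values of the parameters. The proof has two further consequences.

**Individual coefficients.** At a fixed bandwidth, the largest error on a superpixel coefficient is $O(M\sqrt{\log(2d/\eta)/n})$ with probability $1-\eta$. This is the relevant quantity when superpixels are ranked.

**Regularization.** Condition (2) remains sufficient if a ridge penalty $\lambda\|\beta_{1:d}\|^2$ with $\lambda\le\sqrt d$ is added. This covers the default $\lambda=1$.

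### 3.2. Influence of the Bandwidth

By linearity we now take $M=1$. Let $N=N(d,\nu,\epsilon)$ be the least integer such that

$$\mathbb P\big(\|(\hat\beta_n-\beta^f)_{1:d}\|\ge\epsilon\big)\le1/100$$

for all $n\ge N$ and all $g:\{0,1\}^d\to[-1,1]$. For $\epsilon\in(0,1]$, define

$$s:=\sqrt{2\log\min\big(\epsilon^{-2},\sqrt d/\epsilon\big)},\qquad n_\star(\epsilon):=\frac d{\epsilon^2}\exp\Big(\theta^2-\frac12(\theta-s)_+^2\Big).$$

**Theorem 2 (Sample complexity at every bandwidth).** *There is an absolute constant $c_1\in(0,1)$ such that the following holds for $d\ge C$ and $e^{-cd}\le\epsilon\le c$.*

*(i) If $\theta\le c_1\sqrt d$, then*

$$\Big|\log\frac{N}{n_\star(\epsilon)}\Big|\le C\delta,\qquad\text{where }\ \delta:=1+\theta^{3/2}+\theta^{5/2}d^{-1/4}.$$

*(ii) If $\theta\ge c_1\sqrt d$, then $cd\le\log N\le Cd$.*

The exponent in $n_\star$ lies between $\theta^2/2$ and $\theta^2$. The error $\delta$ is bounded for $\theta\le1$, and is $o(\theta^2)$ for $1\ll\theta\ll\sqrt d$. There are thus three regimes.

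**Large bandwidth.** If $\nu\ge d^{-1/4}/3$, then $N$ is of order $d/\epsilon^2$, with absolute constants. For comparison, $\nu=1/4$ and $d=60$ give $\theta\approx0.21$.

**Intermediate bandwidth.** If $d^{-1/2}\ll\nu\ll d^{-1/4}$ and $\epsilon$ is fixed, then

$$\log\frac Nd\sim\frac{\theta^2}2=\frac{3-2\sqrt2}{32\,d\,\nu^4}.$$

As $\epsilon$ decreases, rare masks with large weights matter more. Once $s\ge\theta$ the exponent has doubled, and $\log(N\epsilon^2/d)\sim\theta^2$.

**Small bandwidth.** Below order $d^{-1/2}$, LIME needs exponentially many samples in $d$. The cost nevertheless stays bounded as $\nu\to0$.

### 3.3. Optimality

**Theorem 3 (Lower bound for all algorithms).** *Let $d\ge C$, $\theta\le1$, $\epsilon\le c$, $\eta\le1/20$ and $dL/\epsilon^2\le c2^d$. Consider a randomized algorithm that makes at most $n$ adaptive queries to an unknown $g:\{0,1\}^d\to[-1,1]$.*

*(i) If, for every $g$, it estimates $\beta^f$ with error less than $\epsilon$ with probability at least $1-\eta$, then $n\ge c\,dL/\epsilon^2$.*

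*(ii) If it does so for $\beta^f_{1:d}$, then $n\ge c(d+L)/\epsilon^2$.*

Any fixed bandwidth satisfies $\theta\le1$ for large $d$, and both bounds then match Theorem 1. In particular, the product $dL$ for the full vector and the sum $d+L$ for the superpixel coefficients are both the true orders. A condition involving $2^d$ is unavoidable, since $2^d$ queries determine $g$.

## 4. Conclusion

At a fixed bandwidth, LIME for images stabilizes after a number of samples proportional to the number of superpixels, and no algorithm reaches the same limit at a better rate. The cost of the kernel is governed by $1/(d\nu^4)$ rather than $1/\nu^2$.

Theorem 2 concerns the superpixel coefficients at a fixed confidence level. We have not determined the exact bandwidth dependence for the intercept or for vanishing $\eta$. In particular, we do not know whether the term $d/(\nu^2n)$ in Theorem 1 is necessary.

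---

# Supplementary material

## Organization of the supplementary material

Section A studies the weights and Section B the Gram matrix. Section C proves Theorem 1 and the upper bounds of Theorem 2. Section D proves the lower bounds of Theorem 2, then Theorem 3. The standard facts (T1)–(T5) are stated in Section E.

We take $M=1$, write $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and set $\operatorname{sgn}0=0$. We use the centered coordinates

$$\zeta:=2z-\mathbf 1,\qquad X:=(1,\zeta)\in\{\pm1\}^{d+1},\qquad U:=\mathbf 1^\top\zeta/\sqrt d.$$

The identity $\beta_0+\beta_{1:d}^\top z=b^\top X$ means that

$$\beta_{1:d}=2b_{1:d},\qquad\beta_0=b_0-\mathbf 1^\top b_{1:d}.\tag{3}$$

Let $b$ and $\hat b$ correspond to $\beta^f$ and $\hat\beta_n$. Neither changes when the weights are multiplied by a constant. For weights $w$, set

$$r:=g-b^\top X,\quad\Sigma:=\mathbb E[wXX^\top],\quad\hat\Sigma_n:=\frac1n\sum_iw_iX_iX_i^\top,\quad S:=\frac1n\sum_iw_ir_iX_i.$$

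The normal equations give

$$\mathbb E[wrX]=0,\qquad b^\top\Sigma b\le\mathbb E[wg^2],\qquad\hat\Sigma_n(\hat b-b)=S.\tag{4}$$

## A. Study of the weights

### A.1. Linearization

**Lemma 1 (Shape of the weights).** *The weight $w:=\pi/\psi(1/2)$ is increasing in $U$, and*

$$\mathbf 1_{U\ge0}\le w\le e^{\kappa/\nu^2},\qquad\theta U-\frac{4\theta U^2}{\sqrt d}\le\log w\le\theta U.$$

*Since $|U|\le\sqrt d$, it follows that $|\log w|\le5\theta|U|$.*

*Proof.* The fraction of visible superpixels is $u=\frac12+\frac U{2\sqrt d}$, and $\pi=\psi(1-u)\le1$ increases with $u$. Expanding the squares gives

$$\log w=\theta U-\frac{(\sqrt u-1/\sqrt2)^2}{\sqrt2\,\nu^2}.$$

Finally, $(\sqrt u-1/\sqrt2)^2\le2(u-\frac12)^2=U^2/(2d)$ and $1/(2\sqrt2\nu^2d)=(2+\sqrt2)\theta/\sqrt d$. ∎

### A.2. Exponential tilts

For Theorems 2 and 3 we use the normalization $\omega:=we^{-\theta^2/2}\le e^{\theta U-\theta^2/2}$. Put

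$$R:=\exp\big(1+\theta+\theta^3/\sqrt d\big).$$

**We write $A\lesssim B$ for $A\le R^CB$, and $A\approx B$ when also $B\lesssim A$.** This notation absorbs absolute constants and fixed powers of $1+\theta$.

For $a\in\mathbb R$, let $\mathbb P_a$ have density $e^{aU}/\cosh(a/\sqrt d)^d$. Under $\mathbb P_a$, the coordinates of $\zeta$ are independent with mean $m_a=\tanh(a/\sqrt d)$. By (T2),

$$\big(\mathbb E_a|v^\top X|^k\big)^{1/k}\le C(|a|+\sqrt k)\|v\|.\tag{5}$$

**Lemma 2 (Truncated moments).** *Let $H\ge0$ be a function of $z$.*

1. *$\mathbb E[\omega H]\le\mathbb E_\theta H$ and $\mathbb E[\omega^2H]\le e^{\theta^2}\mathbb E_{2\theta}H$.*
2. *For $t\ge\theta$, $\mathbb E[\omega H\mathbf 1_{U>t}]\le e^{-(t-\theta)^2/2}\mathbb E_tH$. For $t\le\theta$, the same bound holds with $\mathbf 1_{U\le t}$.*
3. *For $t\le2\theta$, $\mathbb E[\omega^2H\mathbf 1_{U\le t}]\le e^{\theta^2-(2\theta-t)^2/2}\mathbb E_tH$.*

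*Proof.* Since $\cosh x\le e^{x^2/2}$, we have $\mathbb E[e^{aU}H]\le e^{a^2/2}\mathbb E_aH$, which gives part 1. For parts 2 and 3, first bound the indicator by $e^{(t-\theta)(U-t)}$ and $e^{(t-2\theta)(U-t)}$ respectively. ∎

**Lemma 3 (Windows).** *Let $\theta\le\sqrt d$ and $0\le a\le2\theta$. There is a set of masks $G_a$ on which $\omega\approx e^{\theta a-\theta^2/2}$ and $d\mathbb P_a/d\mathbb P\approx e^{a^2/2}$. Moreover,*

$$\mathbb P(G_a)\approx e^{-a^2/2}\qquad\text{and}\qquad\mathbb E_a[\mathbf 1_{G_a}(v^\top X)^2]\gtrsim\|v\|^2\ \text{ for all }v.$$

*Proof.* Take $G_a=\{|U-\mathbb E_aU|\le C_0\}$ with $C_0\ge2$ a large absolute constant. Chebyshev's inequality gives $\mathbb P_a(G_a^c)\le C_0^{-2}$. We have

$$0\le a-\mathbb E_aU\le\frac{a^3}{3d},\qquad0\le\frac{a^2}2-d\log\cosh\frac a{\sqrt d}\le\frac{a^4}{12d},\qquad\frac{\theta^4}d\le\frac{\theta^3}{\sqrt d}.$$

On $G_a$, both $\theta|U-a|$ and $\theta U^2/\sqrt d$ are therefore at most $C\log R$. With Lemma 1, this gives the two pointwise estimates, and then the estimate of $\mathbb P(G_a)$.

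Write $v^\top X=\alpha+v_{1:d}^\top(\zeta-m_a\mathbf 1)$ and $\sigma^2=\alpha^2+\|v_{1:d}\|^2$. As $m_a\le\tanh2$, the second moment of $v^\top X$ under $\mathbb P_a$ is at least $c\sigma^2$. Its fourth moment is at most $C\sigma^4$. By Cauchy–Schwarz, $G_a^c$ carries at most half of the second moment when $C_0$ is large. Lastly, $|v_0|\le|\alpha|+a\|v_{1:d}\|$, so $\sigma^2\gtrsim\|v\|^2$. ∎

## B. Study of $\hat\Sigma_n$

### B.1. Lower bound from half of the cube

By Lemma 1, the masks with $U\ge0$ give a lower bound on the Gram matrix that does not involve $\nu$.

**Lemma 4 (Half cube).** *There is an absolute $c_0>0$ such that $\mathbb E[\mathbf 1_{U\ge0}XX^\top]\succeq8c_0I$. For $n\ge Cd$, the variable*

$$\mu:=\lambda_{\min}\Big(\frac1n\sum_i\mathbf 1_{U_i\ge0}X_iX_i^\top\Big)$$

*satisfies $\mathbb P(\mu<4c_0)\le e^{-cn}$.*

*Proof.* We have $\mathbf 1_{U\ge0}\ge(1+\operatorname{sgn}U)/2$ and $\mathbb E[\operatorname{sgn}(U)\zeta]=\mathbb E|U|\,\mathbf 1/\sqrt d$. Using the symmetry $\zeta\mapsto-\zeta$,

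$$\mathbb E[\mathbf 1_{U\ge0}(v^\top X)^2]\ge\frac{\|v\|^2}2+v_0\frac{\mathbf 1^\top v_{1:d}}{\sqrt d}\,\mathbb E|U|\ge\frac{1-\mathbb E|U|}2\|v\|^2.$$

The factor $1-\mathbb E|U|$ is bounded below, because

$$1\le2-\frac2d=\mathbb E(U^2-1)^2\le\big\||U|-1\big\|_2\,\big\|(|U|+1)^3\big\|_2\le C\sqrt{1-\mathbb E|U|}.$$

For a unit vector $v$, the $k$th moment of $\mathbf 1_{U\ge0}(v^\top X)^2$ is at most $k!\,C^k$. By (T1) and (T3), the empirical matrix is within $4c_0$ of its mean in operator norm, except with probability $2\cdot9^{d+1}e^{-cn}$. ∎

### B.2. Lower bound for narrow kernels

**Lemma 5 (Narrow kernels).** *Let $\theta\le\sqrt d$ and use the weights $\omega$. Then $\lambda_{\min}(\Sigma)\gtrsim1$ and $\|b\|\lesssim1$. If $n\ge R^Cde^{\theta^2/2}$, then $\lambda_{\min}(\hat\Sigma_n)\gtrsim1$ with probability at least $0.999$.*

*Proof.* Let $B=e^{\theta^2/2}\mathbf 1_{G_\theta}XX^\top$. Lemma 3 gives $\omega XX^\top\succeq R^{-C}B$ and $\lambda_{\min}(\mathbb EB)\gtrsim1$. This proves the claim on $\Sigma$. The claim on $b$ follows from (4) and $\mathbb E\omega\le1$.

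For a unit vector $v$, Lemma 3 and (5) give

$$\mathbb E(v^\top Bv)^k\le k!\,e^{-\theta^2/2}\big(R^Ce^{\theta^2/2}\big)^k.$$

By (T1) and (T3), the empirical mean of $B$ is within $\lambda_{\min}(\mathbb EB)/2$ of $\mathbb EB$, except with probability $2\cdot9^{d+1}\exp(-nR^{-C}e^{-\theta^2/2})$. ∎

## C. Study of $\hat\beta_n$: upper bounds

### C.1. Bounded weights

By (3), the intercept magnifies one direction of $\hat b-b$ by $\sqrt{d+1}$. We therefore need a bound in a fixed direction that is much smaller than the bound on the norm.

**Proposition 1 (Bounded weights).** *Let $w$ be any function of $z$ with $\mathbf 1_{U\ge0}\le w\le W$, and let $b,\hat b$ be the associated solutions. Set $\rho=\|w-1\|_2$. Fix a unit vector $v$ and let $n\ge C(d+L)$. With probability at least $1-\eta$, we have $\hat\Sigma_n\succeq4c_0I$ and*

$$\|\hat b-b\|\le CW^{3/2}\sqrt{\frac{d+L}n},\qquad|v^\top(\hat b-b)|\le CW^{3/2}\Big(\sqrt{\frac Ln}+\frac{\rho d}n\Big).$$

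*Proof.* **The norm.** Lemma 4 and (4) give $\|b\|\le C\sqrt W$, hence $\|r\|_k\le C\sqrt{Wk}$. For a unit vector $u$, the variable $wr\,u^\top X$ is centered, with $L^k$ norm at most $CkW^{3/2}$. By (T1) and (T3), $\|S\|\le CW^{3/2}\sqrt{(d+L)/n}$ with probability at least $1-\eta/3$. Also $\mu\ge4c_0$ with probability at least $1-\eta/3$. Since $\hat\Sigma_n\succeq\mu I$, the first bound follows from (4).

**Fluctuations in the direction $v$.** Let $\chi$ equal $0$ below $2c_0$, equal $1$ above $3c_0$, and be affine in between. Define

$$F:=\chi(\mu)\,v^\top(\hat b-b),\qquad A:=n\hat\Sigma_n.$$

A subscript $-i$ means that sample $i$ is removed, with the normalization $1/n$ unchanged. Let $u_{-i}$ be a unit eigenvector associated with $\mu_{-i}$, chosen as a function of the other samples. Then

$$0\le\mu-\mu_{-i}\le(u_{-i}^\top X_i)^2/n\le(d+1)/n\le c_0.$$

If $\mu_{-i}<c_0$, then $F=F_{-i}=0$. Otherwise $A_{-i}\succeq c_0nI$. In that case $\hat b_{-i}^\top A_{-i}\hat b_{-i}\le nW$ gives $\|\hat b_{-i}\|\le C\sqrt W$. With $h_i:=X_i^\top A_{-i}^{-1}X_i$, the Sherman–Morrison formula reads

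$$A^{-1}X_i=\frac{A_{-i}^{-1}X_i}{1+w_ih_i},\qquad\hat b-\hat b_{-i}=w_i(y_i-X_i^\top\hat b_{-i})A^{-1}X_i.\tag{6}$$

Consequently

$$|F-F_{-i}|\le\frac{C\sqrt W}n(u_{-i}^\top X_i)^2+W\,|v^\top A_{-i}^{-1}X_i|\,\big(1+|X_i^\top\hat b_{-i}|\big).$$

In both cases, (T2) shows that the $L^k$ norm of $F-F_{-i}$, given the other samples, is at most $CkW^{3/2}/n$. Since $F_{-i}$ does not depend on $z_i$, the Doob martingales of $F$ and of $F-F_{-i}$ have the same $i$th increment. By Jensen's inequality, (T1) applies with $p=1$ and $K=CW^{3/2}/n$. With probability at least $1-\eta/3$,

$$|F-\mathbb EF|\le CW^{3/2}\sqrt{L/n}.$$

**The bias.** On $\{\mu_{-1}\ge c_0\}$, let $Y:=w_1r_1\,v^\top A_{-1}^{-1}X_1$. By (4), (6) and exchangeability,

$$\mathbb EF=n\,\mathbb E\Big[\mathbf 1_{\mu_{-1}\ge c_0}\frac{\chi(\mu)Y}{1+w_1h_1}\Big].$$

Condition on $z_2,\dots,z_n$. Then $Y$ is centered by (4), and $\|Y\|_2\le CW^{3/2}/n$. The event $\{c_0\le\mu_{-1}<3c_0\}$ forces $\mu<4c_0$, so it contributes at most $CW^{3/2}e^{-cn}$ to $|\mathbb EF|$.

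On $\{\mu_{-1}\ge3c_0\}$ we have $\chi(\mu)=1$. Let $\bar h=\operatorname{tr}A_{-1}^{-1}$. Products of two distinct coordinates of $X$ are centered and orthonormal, so

$$\|h_1-\bar h\|_2\le\sqrt2\,\|A_{-1}^{-1}\|_{\mathrm F}\le C\sqrt d/n.$$

Since $Y$ is centered, we may subtract $Y/(1+\bar h)$ inside the conditional expectation. As $h_1\le Cd/n$,

$$\Big|\frac1{1+w_1h_1}-\frac1{1+\bar h}\Big|\le|w_1h_1-\bar h|\le\frac{Cd}n|w_1-1|+|h_1-\bar h|.$$

Cauchy–Schwarz now yields

$$|\mathbb EF|\le CW^{3/2}\Big(\frac{\rho d+\sqrt d}n+e^{-cn}\Big).$$

Both $\sqrt d/n$ and $e^{-cn}$ are at most $C\sqrt{L/n}$. We conclude because $F=v^\top(\hat b-b)$ when $\mu\ge4c_0$. ∎

### C.2. Proof of Theorem 1

Let $w$ be as in Lemma 1. Apply Proposition 1 to $\tilde w=\min(w,W)$, with $\eta/2$ in place of $\eta$. Since $|\tilde w-1|\le W|\log w|$, we have $\rho\le5W\theta$.

If $W=e^{\kappa/\nu^2}$, then $\tilde w=w$. Otherwise $W=e^{\theta t}$ with $t=4\theta+\sqrt{2\log(2n/\eta)}$, and $\tilde w=w$ on $\{U\le t\}$. The two empirical problems then coincide, except with probability $ne^{-t^2/2}\le\eta/2$.

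To compare the two limits in this case, note that $\|b\|^2\le C\,\mathbb Ew\le Ce^{\theta^2/2}\le CW$ and

$$\mathbb E[w^2\mathbf 1_{U>t}]\le\mathbb E\,e^{2\theta U+(t-2\theta)(U-t)}\le e^{-t(t-4\theta)/2}\le1/n.$$

Let $\tilde b,\tilde\Sigma$ be the population quantities for $\tilde w$. By (4), $\tilde\Sigma(\tilde b-b)=-\mathbb E[(w-\tilde w)rX]$. Lemma 4 and Cauchy–Schwarz give

$$\|\tilde b-b\|\le\frac C{\sqrt n}\sup_{\|u\|=1}\|r\,u^\top X\|_2\le C\sqrt{W/n}.$$

Thus, with probability at least $1-\eta$, the original estimator satisfies

$$\|\hat b-b\|\le CW^{3/2}\sqrt{\frac{d+L}n},\qquad|v^\top(\hat b-b)|\le CW^{3/2}\Big(\sqrt{\frac Ln}+\frac{W\sqrt d}{\nu^2n}\Big).\tag{7}$$

Taking $v=(1,-\mathbf 1)/\sqrt{d+1}$ and using (3) proves the two inequalities of the theorem. Condition (2) follows from $W\le e^{\kappa/\nu^2}$ and $\nu^{-2}\le Ce^{\kappa/(2\nu^2)}$. ∎

The statement on individual coefficients is (7) for the coordinate vectors, with a union bound.

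For the ridge statement, apply Proposition 1 to $w$ with $W=e^{\kappa/\nu^2}$. The penalty changes $\hat b$ by $-(\hat\Sigma_n+\Lambda)^{-1}\Lambda\hat b$, where $0\preceq\Lambda\preceq(4\lambda W/n)I$. When $\hat\Sigma_n\succeq4c_0I$, we have $\|\hat b\|\le C\sqrt W$. So $\hat\beta_n$ moves by at most $C\lambda\sqrt d\,W^{3/2}/n$, which is less than $\epsilon/2$ under (2) if $\lambda\le\sqrt d$.

### C.3. Upper bound in Theorem 2(i)

Let $\theta\le\sqrt d$ and $\epsilon\in(0,1]$. Define

$$t:=\theta+\min(s,\theta),\qquad T:=e^{\theta t-\theta^2/2},\qquad q:=Te^{-t^2/2}=e^{-(t-\theta)^2/2}.$$

Then $q\ge\max(\epsilon^2,\epsilon/\sqrt d)$, with equality when $s<\theta$. Direct computation gives

$$Tq=e^{\theta^2-(2\theta-t)^2/2},\qquad n_\star=\frac{dTq}{\epsilon^2}\ge dT\ge de^{\theta^2/2},\qquad n_\star e^{-t^2/2}=\frac{dq^2}{\epsilon^2}\ge1.\tag{8}$$

Replacing $\epsilon$ by $\epsilon'\approx\epsilon$ in $(0,1]$ changes $s^2$ by at most $C\log R$, hence $s$ by at most $C\sqrt{\log R}$. Therefore

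$$|\log n_\star(\epsilon)-\log n_\star(\epsilon')|\le C\big(\log R+\theta\sqrt{\log R}\big)\le C\delta.\tag{9}$$

By (8) and Lemma 3, we can fix an absolute $C_1$ such that every $n\ge R^{C_1}n_\star$ satisfies both the hypothesis of Lemma 5 and $n\mathbb P(G_t)\ge400$.

**Proposition 2 (Sufficient sample size).** *If $n\ge R^{C_1}n_\star(\epsilon)$, then $\|\hat b-b\|\lesssim\epsilon$ with probability at least $0.99$.*

*Proof.* Use the weights $\omega$. By Lemma 5, $\|b\|\lesssim1$, and $\lambda_{\min}(\hat\Sigma_n)\gtrsim1$ with probability at least $0.999$. By (5), $\mathbb E_ar^2\lesssim1$ for $0\le a\le2\theta$.

If $s\ge\theta$, Lemma 2 gives $\mathbb E\|S\|^2=\frac{d+1}n\mathbb E[\omega^2r^2]\lesssim de^{\theta^2}/n\le\epsilon^2$, and Markov's inequality concludes.

If $s<\theta$, split $S=S_-+S_+$ according to whether $U_i\le t$ or $U_i>t$. By (4) and Lemma 2,

$$\|\mathbb ES_-\|=\|\mathbb ES_+\|\le q\sup_{\|u\|=1}\mathbb E_t|r\,u^\top X|\lesssim q\le\epsilon,\qquad\mathbb E\|S_--\mathbb ES_-\|^2\lesssim\frac{dTq}n\le\epsilon^2.$$

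For $k=1,2$, let $Z_k=\frac1n\sum_i\omega_i|r_i|^k\mathbf 1_{U_i>t}$. Lemma 2 gives $\mathbb EZ_k\lesssim q$. The triangle inequality gives $\|S_+\|\le\sqrt{d+1}\,Z_1$. Cauchy–Schwarz gives $(u^\top S_+)^2\le Z_2\,u^\top\hat\Sigma_nu$ for every $u$, that is, $\|\hat\Sigma_n^{-1/2}S_+\|^2\le Z_2$.

Apply Markov's inequality at level $0.001$ to $\|S_-\|^2$, $Z_1$ and $Z_2$. We obtain

$$\|\hat b-b\|\lesssim\epsilon+\min(\sqrt d\,q,\sqrt q)\le2\epsilon.\qquad∎$$

Using Proposition 2 at accuracy $R^{-C}\epsilon$, and then (9), gives $N\le e^{C\delta}n_\star(\epsilon)$.

### C.4. Upper bound in Theorem 2(ii)

**Proposition 3 (A bound uniform in $\nu$).** *For all $\nu>0$ and $\epsilon\in(0,1]$, $N\le Cd^24^d\epsilon^{-2}$.*

*Proof.* Write the number of occurrences of the mask $z$ as $n2^{-d}(1+a_z)$, and let $\gamma^2=\epsilon^2/(64d\,2^d)$. For $n\ge Cd^24^d\epsilon^{-2}$, Chernoff's bound gives

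$$\mathbb P\big(\max_z|a_z|>\gamma\big)\le2^{d+1}e^{-n2^{-d}\gamma^2/3}\le0.01.$$

Assume $\max_z|a_z|\le\gamma$, and let $\ell(z)=(\hat b-b)^\top X$. The empirical and population normal equations give $\sum_z(1+a_z)\pi\ell^2=\sum_za_z\pi\ell r$. By Cauchy–Schwarz and the optimality of $b$,

$$\sum_z\pi\ell^2\le4\gamma^2\sum_z\pi r^2\le4\gamma^2\sum_z\pi\big(g(z)-g(\mathbf 1)\big)^2\le16\gamma^22^d\psi(1/d).$$

The error on coefficient $j$ is the difference of the values of $\ell$ at $\mathbf 1$ and at the mask hiding only $j$. These masks have weight at least $\psi(1/d)$. Hence

$$\|(\hat\beta_n-\beta^f)_{1:d}\|^2\le\frac{2d}{\psi(1/d)}\sum_z\pi\ell^2\le\frac{\epsilon^2}2.\qquad∎$$

## D. Study of $\hat\beta_n$: lower bounds

We use the weights $\omega$. The constants hidden in $\lesssim$ do not depend on $c_1$. We may therefore choose $c_1$ and $c$ small, and then $d$ large, in terms of them. If $\theta\le c_1\sqrt d$ and $\epsilon\ge e^{-cd}$, this makes each of the finitely many expressions of the form $R^Cde^{\theta^2}\epsilon^{-2}$ used below at most $e^{d/100}$.

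### D.1. A model with large variance

**Proposition 4 (Necessary sample size).** *Let $\theta\le c_1\sqrt d$, $e^{-cd}\le\epsilon\le1$ and $n=\lceil R^{C_1}n_\star(\epsilon)\rceil$. For some $g$ with values $\pm1$, we have $\|(\hat b-b)_{1:d}\|\gtrsim\epsilon$ with probability at least $0.07$.*

*Proof.* Keep $t,T,q$ from Section C.3. Define

$$\bar\zeta=\frac{\sum_i\omega_i\zeta_i}{\sum_i\omega_i},\qquad e_i=\zeta_i-\bar\zeta,\qquad V=\sum_i\omega_ie_ie_i^\top.$$

When $\hat\Sigma_n$ is invertible, eliminating the intercept gives

$$\hat b_{1:d}=\sum_iy_i\omega_iV^{-1}e_i,\qquad u^\top Vu=\min_{a\in\mathbb R}\sum_i\omega_i(a+u^\top\zeta_i)^2.\tag{10}$$

Call $i$ *good* if $z_i\in G_t$ and $\sum_{l\ne i}\omega_l(\zeta_l^\top\zeta_i)^2\le R^Cnd$. Given $z_i$, this sum has mean $\lesssim nd$ by Lemma 2 and (5). For $C$ large, the second condition thus fails with conditional probability at most $1/400$.

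Let $p=\mathbb P(G_t)$, so that $np\ge400$. By Chebyshev's inequality, at least $np/2$ samples lie in $G_t$ with probability at least $0.99$. By Markov's inequality, at most $np/4$ of them fail to be good with probability at least $0.99$. Since also $\mathbb E\omega\le1$ and $n\le e^{d/100}$, the following hold together with probability at least $0.96$:

- at least $np/4$ indices are good;
- $\sum_i\omega_i\le100n$ and $\lambda_{\min}(\hat\Sigma_n)\gtrsim1$;
- the masks $z_1,\dots,z_n$ are distinct.

Fix such a sample. By (10), $\lambda_{\min}(V)\gtrsim n$. As $V_{jj}=(1-\bar\zeta(j)^2)\sum_i\omega_i$, we get $1-|\bar\zeta(j)|\gtrsim1$ for every $j$. Hence $e_i^\top\zeta_i\gtrsim d$ for every $i$.

For a good index, Lemma 3, (10) and (8) give $\zeta_i^\top V\zeta_i\lesssim Td^2+nd\lesssim nd$. Using Cauchy–Schwarz twice and $\|e_i\|\le2\sqrt d$,

$$\|V^{-1}e_i\|\ge\frac{e_i^\top V^{-1}e_i}{\|e_i\|}\ge\frac{(e_i^\top\zeta_i)^2}{\|e_i\|\,\zeta_i^\top V\zeta_i}\gtrsim\frac{\sqrt d}n.$$

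Summing over the good indices,

$$\sum_i\omega_i^2\|V^{-1}e_i\|^2\gtrsim ne^{-t^2/2}\,\frac{T^2d}{n^2}=\frac{dTq}n\gtrsim\epsilon^2.$$

Now let the values $g(z)$ be independent uniform signs, independent of the sample. Since the masks are distinct, the $y_i$ are independent signs. By (T4), $\|\hat b_{1:d}\|\gtrsim\epsilon$ with overall probability at least $0.96/12=0.08$. On the other hand,

$$\mathbb E_g\|b\|^2=2^{-d}\,\mathbb E\big[\omega^2\|\Sigma^{-1}X\|^2\big]\lesssim d\,2^{-d}e^{\theta^2}.$$

By our choice of constants, $\|b\|$ is less than half the lower bound on $\|\hat b_{1:d}\|$ with probability at least $0.99$. The claim thus holds on average over $g$, hence for some $g$. ∎

### D.2. Models that LIME rarely observes

Proposition 4 loses a power of $R$ in accuracy, so fixed $\epsilon$ needs another argument. Let $Q$ be the probability with density $\omega/\mathbb E\omega$. Set

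$$m=\lfloor d/2\rfloor,\qquad\Delta_j=z(2j-1)-z(2j),\qquad J=\sum_{j=1}^m\Delta_j^2.$$

The law $Q$ is invariant under permutations of the coordinates. Testing the normal equations against $\Delta_j$ therefore gives, for every $\nu$,

$$\beta^f_{2j-1}-\beta^f_{2j}=\frac{2\,\mathbb E_Q[g\Delta_j]}{\mathbb E_Q[\Delta_j^2]}.\tag{11}$$

Suppose $\theta\le c_1\sqrt d$. Lemma 5 gives $\mathbb E\omega\gtrsim1$, and Hoeffding's inequality gives $\mathbb P(J<m/4)\le e^{-m/8}$. By Lemma 2 and Cauchy–Schwarz,

$$Q(U\le a)\lesssim e^{-(\theta-a)^2/2}\quad(a\le\theta),\qquad Q(J<m/4)\le R^Ce^{\theta^2/2-m/16}\le\tfrac14.\tag{12}$$

**Lemma 6 (Packing).** *Let $\theta\le c_1\sqrt d$, and let $a\ge-\infty$ satisfy $Q(U\le a)\le1/4$. There are at least $e^{m/8}$ functions $g_\tau$ with values in $\{-1,0,1\}$, vanishing on $\{U\le a\}$, whose limit superpixel coefficients are pairwise at distance at least $1/4$.*

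*Proof.* For $\tau\in\{\pm1\}^m$, let $g_\tau=\mathbf 1_{U>a}\operatorname{sgn}(\sum_j\tau_j\Delta_j)$. By symmetry, $\mathbb E_Q[g_\tau\tau_j\Delta_j]$ depends on neither $j$ nor $\tau$. Given $U$ and $(|\Delta_j|)_j$, the nonzero $\Delta_j$ are independent uniform signs. By (T4) and (12),

$$m\,\mathbb E_Q[g_\tau\tau_j\Delta_j]=\mathbb E_Q\Big[\mathbf 1_{U>a}\Big|\sum_k\Delta_k\Big|\Big]\ge\mathbb E_Q\big[\mathbf 1_{U>a}\sqrt{J/2}\big]\ge\frac12\sqrt{\frac m8}.$$

So (11) equals $\gamma\tau_j$ for a common $\gamma\ge1/\sqrt{8m}$.

By Hoeffding's inequality, an open Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. A greedy choice gives at least $e^{m/8}$ vectors $\tau$ at mutual Hamming distance at least $m/4$. Their coefficient vectors are at squared distance at least $(m/4)\cdot2\gamma^2\ge1/16$. ∎

**Lower bound in Theorem 2(i).** Let $C_2$ be the exponent hidden in Proposition 4, and let $\epsilon'=R^{C_2}\epsilon$. If $\epsilon'\le1$, that proposition gives $N>n_\star(\epsilon')$, and (9) concludes.

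Otherwise $\epsilon\approx1$. By (9), it suffices to prove $N\ge e^{-C\delta}n_\star(1)=de^{\theta^2/2-C\delta}$. By (12), Lemma 6 applies with $a=\theta-C\sqrt{\log R}$. Take $n=\lfloor(m/32)e^{a_+^2/2}\rfloor$. Since $\mathbb P(U>a)\le e^{-a_+^2/2}$, with probability at least $1/2$ at most $m/16$ samples have $U_i>a$.

For such a sample, the responses take at most $3^{m/16}$ values as $\tau$ varies, and so does $\hat\beta_n$. For $\epsilon\le1/8$, each value is at distance less than $\epsilon$ from at most one target. As $3^{m/16}\le e^{m/8}/2$, LIME fails on at least half of the family. Hence some $g_\tau$ has failure probability at least $1/4$, and $N>n\ge de^{\theta^2/2-C\delta}$. ∎

**Lower bound in Theorem 2(ii).** Let $a=c_1\sqrt d/2$, and first take $\theta=c_1\sqrt d$. Then $\log R=1+\theta+c_1\theta^2$, so (12) gives $Q(U\le a)\le R^Ce^{-\theta^2/8}\le1/16$. It also gives $Q(\Delta_1\ne0)=\mathbb E_QJ/m\ge3/16$. Thus

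$$Q(U>a\mid\Delta_1\ne0)\ge1/2.$$

Decreasing $\nu$ multiplies the weights by an increasing function of $U$. Increasing functions of one variable are nonnegatively correlated, so this inequality persists for all $\theta\ge c_1\sqrt d$.

By (11), the models $g_\pm=\pm\mathbf 1_{U>a}\Delta_1$ have $\pm(\beta^f_1-\beta^f_2)\ge1$. With $n=\lfloor e^{a^2/2}/2\rfloor$, they give identical responses with probability at least $1/2$. LIME therefore fails on one of them with probability at least $1/4$, and $N>n\ge e^{cd}$. ∎

### D.3. Proof of Theorem 3

Here $\theta\le1$, so $R\le e^3$ and $\lesssim$ hides only absolute constants. Write $b^g$ for the limit vector of a function $g$. It is linear in $g$.

Given $\varphi:\{0,1\}^d\to[-\frac12,\frac12]$, draw the values $g(z)\in\{\pm1\}$ independently with means $\varphi(z)$. Then

$$b^g-b^\varphi=2^{-d}\sum_z\big(g(z)-\varphi(z)\big)\,\omega\,\Sigma^{-1}X.$$

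Lemmas 2 and 5, (5) and Hoeffding's inequality give, for every unit vector $v$ and $\alpha>0$,

$$\mathbb E\|b^g-b^\varphi\|^2\le Cd\,2^{-d},\qquad\mathbb P\big(|v^\top(b^g-b^\varphi)|\ge\alpha\big)\le2e^{-c\alpha^22^d}.\tag{13}$$

A query at a new mask $z$ returns a fresh sign of mean $\varphi(z)$, and a repeated query carries no information. By the chain rule, the laws of the algorithm's transcript under $\varphi$ and $\varphi'$ satisfy

$$\mathrm{KL}\le Cn\max_z|\varphi(z)-\varphi'(z)|^2.\tag{14}$$

**The term $d/\epsilon^2$.** Apply Lemma 6 with $a=-\infty$, and set $\varphi_\tau=16\epsilon g_\tau$. The superpixel coefficients of these functions are at least $4\epsilon$ apart. By (13), an algorithm as in (ii) lands at distance less than $2\epsilon$ from the correct vector with probability at least $1-\eta-Cd2^{-d}\epsilon^{-2}\ge1/2$. It then identifies $\tau$. Fano's inequality and (14) give $Cn\epsilon^2+\log2\ge m/16$, so $n\ge cd/\epsilon^2$.

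**The terms involving $L$.** Let $b^*$ be the limit vector of $\operatorname{sgn}U$. By symmetry, $b^*=(a_0,a_1\mathbf 1/\sqrt d)$ with

$$a_1=\operatorname{Cov}_Q(\operatorname{sgn}U,U)/\operatorname{Var}_QU.$$

Lemmas 2 and 5 give $|a_0|\le C$ and $\operatorname{Var}_QU\le C$. Writing the covariance with an independent copy of $U$ shows that it is at least $4Q(U\ge1)Q(U\le-1)$. This is at least $c$ by the central limit theorem, since $dQ/d\mathbb P\ge c$ on $\{|U|\le2\}$ by Lemma 1. Thus $a_1\ge c$.

Choose

$$(v,\alpha)=\Big(\frac{(-1,\mathbf 1)}{\sqrt{d+1}},\frac\epsilon{\sqrt d}\Big)\ \text{ in case (i)},\qquad(v,\alpha)=\Big(\frac{(0,\mathbf 1)}{\sqrt d},\epsilon\Big)\ \text{ in case (ii)}.$$

In both cases $v^\top b^*\ge c$ for large $d$. By (3), the algorithm estimates $v^\top b^g$ with error less than $\alpha$, with probability at least $1-\eta$.

Take $\varphi_\pm=\pm2\alpha\operatorname{sgn}(U)/(v^\top b^*)$, so that $v^\top b^{\varphi_\pm}=\pm2\alpha$. The assumption $dL/\epsilon^2\le c2^d$ makes the probability in (13) at most $\eta$. The sign of the estimate therefore distinguishes $\varphi_+$ from $\varphi_-$, with each error probability at most $2\eta$. By (T5) and (14), $4\eta\ge\frac12e^{-Cn\alpha^2}$. Since $\eta\le1/20$, we obtain $n\ge cL/\alpha^2$. This proves (i) and, with the previous step, (ii). ∎

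## E. Technical results

**(T1) Bernstein's inequality** (de la Peña, 1999). Let $Y_1,\dots,Y_n$ be martingale differences whose conditional absolute moments of every order $k\ge2$ are at most $k!\,pK^k$. Then

$$\mathbb P\Big(\Big|\sum_iY_i\Big|\ge x\Big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{npK^2},\frac xK\Big\}\Big).$$

Centering a variable at most doubles $K$.

**(T2) Linear forms** (Vershynin, 2018, Chapter 2). If the $Y_j$ are independent, centered and bounded by $2$, then $\|\sum_jv_jY_j\|_k\le C\sqrt k\,\|v\|$ for $k\ge1$. Also $\mathbb P(U>x)\le e^{-x^2/2}$ for $x\ge0$.

**(T3) Nets** (Vershynin, 2018, Chapter 4). The unit sphere of $\mathbb R^{d+1}$ has a subset $\mathcal N$ of size at most $9^{d+1}$ such that $\|x\|\le2\max_{u\in\mathcal N}|u^\top x|$ for every vector $x$, and $\|B\|_{\mathrm{op}}\le2\max_{u\in\mathcal N}|u^\top Bu|$ for every symmetric matrix $B$.

**(T4) Random signs.** Let $\sigma_i$ be independent uniform signs. Then $\mathbb E|\sigma_1+\dots+\sigma_J|\ge\sqrt{J/2}$ (Szarek, 1976). For vectors $a_i$,

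$$\mathbb P\Big(\Big\|\sum_i\sigma_ia_i\Big\|^2\ge\frac12\sum_i\|a_i\|^2\Big)\ge\frac1{12}.$$

This follows from the Paley–Zygmund inequality and $\mathbb E\|\sum_i\sigma_ia_i\|^4\le3(\sum_i\|a_i\|^2)^2$.

**(T5) Testing** (Tsybakov, 2009, Chapter 2). Consider $k$ laws with pairwise Kullback–Leibler divergences at most $K$. Every test among them has average error probability at least $1-(K+\log2)/\log k$ (Fano). If $k=2$, its two error probabilities sum to at least $e^{-K}/2$ (Bretagnolle–Huber).
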